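\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\Sn}{\mathcal{S}_n}
\newcommand{\U}{\mathcal{U}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Cn}{\mathcal{C}_n}
\newcommand{\Bn}{\mathcal{B}_n}
\newcommand{\Tt}{\widetilde{T}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\perm}{perm}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\expit}{expit}

\title{Shuffling away the normalising constants\\ of an unnormalised Markov chain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
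\maketitle

\begin{abstract}
An unnormalised Markov chain observed for $n$ steps has $n$ normalising
constants. The semi-parametric Poisson transform models them as a smooth
function of the previous state, to be estimated with the help of simulated
reference points. This becomes difficult in high dimension. We consider
stationary chains whose transition kernel combines an arbitrary unknown spatial
factor with a log-linear interaction that has finitely many parameters.
Conditioning on the visited states, but not on their order, cancels the spatial
factor and all $n$ constants. We prove that asymptotically this loses no
information. If the interaction is positive, locally bounded and identifiable,
and satisfies a variance condition, then the conditional maximum likelihood
estimator attains the semi-parametric efficiency bound. No smoothness, mixing
rate or reference points are needed, and the state space may be any standard
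Borel space. Under a logarithmic mixing rate, a criterion that can be evaluated
in $O(n\log n)$ operations is efficient too. When the model grows with $n$ there
is a sharp threshold. Consider chains with bounded statistics, maximal
correlation bounded away from one and non-degenerate information, in which the
R\'enyi information between consecutive states is at most $\kappa\log n$. If
$\kappa<1$, a single estimator is uniformly efficient. If $\kappa>1$, no
estimator is uniformly $\sqrt n$-consistent.
\end{abstract}

Many sequences are most easily described by scoring the possible moves. The eye
favours salient places and short saccades, an animal favours good habitat near
its present position, and a network tends to keep the edges it already has.
Such descriptions lead to transition densities of the form
\begin{equation}\label{eq:intro}
p(y_t\mid y_{t-1})\propto\exp\{s(y_t)+r_\theta(y_{t-1},y_t)\},
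\end{equation}
with a spatial factor $s$ and an interaction $r_\theta$. The missing constant
depends on $y_{t-1}$, so the likelihood contains as many intractable integrals
as there are observations.

Barthelm\'e and Chopin (2015) showed that these constants may be treated as
parameters of a Poisson likelihood. Since $n$ free parameters are too many for
the logistic approximation of that likelihood, they model the constants as a
smooth function of $y_{t-1}$. In their simulations the result is nearly as
accurate as maximum likelihood. The method needs a good reference distribution
and a suitable function space, and their paper closes on the difficulty of
finding such a space when the past is high-dimensional. This raises two
questions. Are smoothness and reference points really needed for efficient
inference? If they are not, what limits inference in high dimension?

We answer both questions for the interaction parameter of \eqref{eq:intro}, when
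$r_\theta$ is linear in $\theta$ and $s$ is left unspecified. In
Section~\ref{sec:shuffle} we compare the observed trajectory with its own
rearrangements, and show that the resulting likelihood is efficient under weak
conditions. In Section~\ref{sec:practical} we give a computable version. We then
show that the limiting quantity is the information shared by consecutive states,
whose critical value is $\log n$. Section~\ref{sec:appl} applies the results to
spatial Markov chains and to sequences of binary vectors.

\section{Relationship to prior work}

Noise-contrastive estimation (Gutmann and Hyv\"arinen, 2012) and its
semi-parametric extension rely on reference points. So do the ranking criteria
of McFadden (1978) and Ma and Collins (2018), which need no smoothness. Uehara
et al.\ (2020) obtain efficiency for IID data without reference points, but use
a non-parametric density estimate.

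Removing an unknown base measure by permuting the responses is an old idea. For
independent pairs it is due to Kalbfleisch (1978), and Liang and Qin (2000) use
its pairwise version. The model is the semi-parametric odds ratio model of Chen
(2007); see Chen et al.\ (2015) for maximum likelihood theory. Sei and Yano
(2024) prove consistency of the permutation estimator, and Sukeda and Sei (2026)
carry this approach over to Markov models. We claim no novelty for the
cancellation itself, nor for the projection that defines the information bound
(Bickel et al., 1991).

The closest mathematical result is that of Harchaoui et al.\ (2024). They use
Hoeffding's decomposition to expand a conditional expectation given two
unordered samples, for IID pairs from a fixed law with a square-integrable
density ratio. Bai and Hsing (2005) study the information in such ``broken''
samples, and Rigollet and Stromme (2025) prove dimension-free rates for the
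related problem of entropic transport with a bounded cost. Our
Theorems~\ref{thm:main} and~\ref{thm:batch} concern a single dependent
trajectory and put no moment condition on the density ratio.
Theorem~\ref{thm:finite} is non-asymptotic and allows that ratio to be almost as
large as the sample size.

The value $\log n$ is known to be critical for aligning Gaussian databases (Dai
et al., 2019) and for certifying mutual information (McAllester and Stratos,
2020). To our knowledge it has not been identified before as the threshold for
efficient estimation. Our lower bound adapts the argument with many strata of
Robins and Ritov (1997). The harder direction is the matching upper bound, which
covers chains with no strata or other structure.

\section{The shuffle likelihood}\label{sec:shuffle}

\subsection{Background on the model and its information bound}

Let $\Omega$ be a standard Borel space. We are given measurable functions
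$K:\Omega^2\to[0,\infty)$ and $T:\Omega^2\to\R^d$, and consider the kernels
\begin{equation}\label{eq:model}
P_{\theta,\mu}(x,dy)=\frac{K_\theta(x,y)\,\mu(dy)}{Z_{\theta,\mu}(x)},
\qquad K_\theta(x,y)=K(x,y)\exp\{\theta^\top T(x,y)\}.
\end{equation}
The $\sigma$-finite measure $\mu$, which stands for $e^{s(y)}dy$, is unknown and
arbitrary. The data $y_0,\dots,y_n$ form a stationary chain with kernel
$P=P_{\theta_0,\mu}$ and invariant probability $\pi$. The law $\Gamma$ of a
consecutive pair $(x,y)$ has a density ratio $\rho$:
\[
\Gamma(dx,dy)=\rho(x,y)\,\pi(dx)\pi(dy),\qquad
\rho(x,y)=\frac{K_{\theta_0}(x,y)}{Z_{\theta_0,\mu}(x)\,(d\pi/d\mu)(y)}.
\]
Expectations, norms and inner products of functions of $(x,y)$ refer to
$\Gamma$. We call a function \emph{additive} if it has the form $a(x)+b(y)$.

The score for $\theta$ is $S=T-\E[T\mid x]$. Tilting $\mu$ in a bounded
direction $b$ gives the score $b(y)-Pb(x)$. Among functions with
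$\E[g\mid x]=0$, those orthogonal to all these nuisance scores form the space
\[
\D=\{g\in L^2(\Gamma):\ \E[g\mid x]=\E[g\mid y]=0\}.
\]
Let $\Tt$ be the projection of $S$ on $\D$, coordinate by coordinate, and set
\[
I=\E[\Tt\Tt^\top],\qquad \Delta_n=n^{-1/2}\sum_{t=1}^n\Tt(y_{t-1},y_t).
\]
For a fixed model we make three assumptions.
\begin{itemize}
\item[(A1)] $K>0$, and $\Omega$ is the union of increasing measurable sets
$\Omega_j$ such that $\log K$ and $T$ are bounded on each
$\Omega_j\times\Omega_j$.
\item[(A2)] On some open ball $\Theta_0$ around $\theta_0$, $Z_{\theta,\mu}$ is
finite and
$\int\sup_{\theta\in\Theta_0}\tr\Var_{\theta,\mu}(T\mid x)\,\pi(dx)<\infty$.
\item[(A3)] No function $u^\top T$ with $u\ne0$ is additive
$\mu\otimes\mu$-almost everywhere.
\end{itemize}
Assumption (A1) holds for any continuous $\log K$ and $T$ on a Euclidean space.
Assumption (A2) is a usual regularity condition for maximum likelihood.
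Assumption (A3) is needed for identifiability, because an additive term can be
absorbed into $\mu$ and $Z$.

Under these assumptions $I$ is invertible (Lemma~\ref{lem:dense}), and the
submodels obtained by bounded tilts are locally asymptotically normal, given
$y_0$ (Lemma~\ref{lem:lan}). By the convolution theorem, no regular estimator of
$\theta$ has asymptotic covariance smaller than $I^{-1}$. Throughout,
\emph{efficient} refers to this bound.

\subsection{Cancelling the normalising constants}

Let $\Sn$ be the $\sigma$-field generated by $y_0$, $y_n$ and the unordered
collection $\{y_1,\dots,y_{n-1}\}$, with multiplicities. Define the
\emph{shuffle log-likelihood}
\begin{equation}\label{eq:shuffle}
\Cn(\theta)=\sum_{t=1}^n\log K_\theta(y_{t-1},y_t)
-\log\sum_\sigma\prod_{t=1}^nK_\theta(y_{\sigma(t-1)},y_{\sigma(t)}),
\end{equation}
where $\sigma$ runs over the permutations of $\{0,\dots,n\}$ that fix $0$ and
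$n$.

\begin{prop}\label{prop:cancel}
For every $\mu$, $\Cn$ is the conditional log-likelihood given $\Sn$, up to a
term free of $\theta$. It is concave.
\end{prop}

\begin{proof}
Given $y_0$, the trajectory has density
$\prod_tK_\theta(y_{t-1},y_t)/\prod_tZ_{\theta,\mu}(y_{t-1})$ with respect to
$\mu^{\otimes n}$. Neither the denominator nor $\mu^{\otimes n}$ changes under
$\sigma$. Concavity follows from the convexity of log-sum-exp.
\end{proof}

\subsection{No information is lost}

Conditioning on $\Sn$ discards the positions of all the points and keeps only
the order of the visits. Our first theorem says that the order is enough.

\begin{thm}\label{thm:main}
Assume (A1)--(A3). For each $u\in\R^d$,
\begin{equation}\label{eq:laq}
\Cn(\theta_0+u/\sqrt n)-\Cn(\theta_0)=u^\top\Delta_n-\tfrac12u^\top Iu+o_P(1).
\end{equation}
Any $\hat\theta$ that maximises $\Cn$ up to $o_P(1)$ is regular and efficient:
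\[
\sqrt n(\hat\theta-\theta_0)=I^{-1}\Delta_n+o_P(1)\ \Rightarrow\ N(0,I^{-1}).
\]
Moreover $2\{\Cn(\hat\theta)-\Cn(\theta_0)\}\Rightarrow\chi^2_d$.
\end{thm}

\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Three comments are in order. First, the theorem assumes nothing about the
dimension of $\Omega$, the smoothness of $\mu$ or $Z$, or the speed of mixing.
The proof cuts the trajectory into independent excursions. Their order is
uniformly random given $\Sn$, and this makes $\Delta_n$ asymptotically
independent of $\Sn$.

Second, $I$ is in general smaller than the information $\E[SS^\top]$ available
when $\mu$ is known and all the integrals can be computed. The difference is the
price of not knowing $\mu$, and every regular estimator pays it. The two
coincide exactly when $\E[S\mid y]=0$. Avoiding the normalising constants costs
nothing further.

Third, \eqref{eq:shuffle} has $(n-1)!$ terms, so a cheaper version is needed.

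\section{Practical approximations for the shuffle likelihood}\label{sec:practical}

\subsection{The batch likelihood: fixed model}

Cut the trajectory into $m$ pieces of $L=\lfloor n/m\rfloor-G$ transitions,
separated by gaps of $G\ge1$ steps. Write $z_{i,j}=y_{(i-1)(L+G)+j}$ for
$1\le i\le m$ and $0\le j\le L$. View the pieces as $m$ particles that move at
the same time, and ask at each step which particle went where. This gives the
concave \emph{batch log-likelihood}
\begin{equation}\label{eq:batch}
\Bn(\theta)=\sum_{j=1}^L\Big[\sum_{i=1}^m\log K_\theta(z_{i,j-1},z_{i,j})
-\log\perm\big(K_\theta(z_{i,j-1},z_{i',j})\big)_{i,i'\le m}\Big],
\end{equation}
where $\perm$ is the permanent.

This criterion is a close relative of the Poisson transform. Take an $m\times m$
table of independent Poisson counts with means
$K_\theta(z_{i,j-1},z_{i',j})e^{a_i+b_{i'}}$, so that each origin and each
destination has its own free constant. Each term of \eqref{eq:batch} is the
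log-likelihood of such a table given that all its margins equal one.

Let $\beta(j)=\int\|P^j(x,\cdot)-\pi\|_{\rm TV}\,\pi(dx)$. Under (A1) the chain
is irreducible and aperiodic, so $\beta(j)\to0$.

\begin{thm}\label{thm:batch}
Assume (A1)--(A3), and let $m\to\infty$, $mG=o(n)$ and $m\beta(G)\to0$. Then all
the conclusions of Theorem~\ref{thm:main} hold with $\Bn$ in place of $\Cn$.
\end{thm}

\begin{proof}
See Appendix~\ref{app:batch}.
\end{proof}

Suitable $m$ and $G$ exist for every such chain. By Ryser's formula a permanent
of order $m$ takes $O(m2^m)$ operations, so $\Bn$ takes $O(n2^m)$, counting one
evaluation of $K_\theta$ as one operation. If $\beta(j)=O(1/\log j)$ we may take
$m=\lceil\log_2\log n\rceil$ and $G=\lceil\sqrt n\rceil$, for a cost of
$O(n\log n)$.

The same proof covers models with covariates, and shows that Kalbfleisch's
permutation likelihood is efficient.

\begin{cor}\label{cor:iid}
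Let $(x_i,y_i)_{i\le n}$ be IID, with $y_i$ given $x_i$ following
\eqref{eq:model}. Assume (A1)--(A3), with $x$ ranging over the covariate space
and distributed according to the covariate law. Then the conclusions of
Theorem~\ref{thm:main} hold for the likelihood of a single batch of size $n$.
\end{cor}

\subsection{The batch likelihood: growing dimension}

A limit theorem for a fixed model can hide a dependence on the dimension, so we
turn to bounds for finite $m$. Take $m$ independent pairs with law $\Gamma$. Let
$\U$ be generated by the unordered origins and the unordered destinations. The
information per transition in the batch likelihood is
\[
I_m=\frac1m\,\E\Var\Big(\sum_{i=1}^mT(x_i,y_i)\ \Big|\ \U\Big).
\]
Let $\lambda$ be the maximal correlation between consecutive states, that is,
the norm of $P$ on the centred functions of $L^2(\pi)$. In this subsection
(A1)--(A3) are not assumed, and $K$ may vanish. The next result is stated for
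$d=1$; in general it applies to each $u^\top T$.

\begin{thm}\label{thm:finite}
Suppose $|T|\le B$ and $\lambda\le1-\gamma$ with $\gamma>0$. For $m\ge2$ let
\[
k=(2+\lceil2\gamma^{-1}\log m\rceil)(1+\lceil\log_2m\rceil).
\]
Then for every $M\ge1$,
\begin{align}
0\le I-I_m&\le400\,B^2k^5\Big\{\Prob(\rho>M)+\frac Mm\Big\},\label{eq:lower}\\
I_m&\le4B^2\,\E\min(1,m/\rho).\label{eq:upper}
\end{align}
\end{thm}

\begin{proof}
See Appendix~\ref{app:finite}.
\end{proof}

Up to logarithmic factors, a batch keeps nearly all the information when $m$
exceeds the typical value of $\rho$, and nearly none when it does not. Near this
threshold there may be no two transitions whose destinations can plausibly be
exchanged. The proof of \eqref{eq:lower} therefore uses exchanges along cycles
of $k$ transitions.

The threshold belongs to the problem and not only to the method. Fix $d$ and
positive constants $\alpha$, $A$ and $\kappa$. Let $\mathcal F_n(\kappa)$ be the
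class of stationary models \eqref{eq:model}, on any state space, such that
$\sup\|T\|$, $(1-\lambda)^{-1}$ and $\|I^{-1}\|$ are at most $(\log n)^A$, and
\begin{equation}\label{eq:renyi}
\alpha^{-1}\log\E\rho^\alpha\le\kappa\log n.
\end{equation}
The left side is the R\'enyi information of order $1+\alpha$ between consecutive
states. When finite, it decreases to the mutual information $\E\log\rho$ as
$\alpha\downarrow0$.

\begin{thm}\label{thm:threshold}
(a) Let $\hat\theta$ maximise $\Bn$ up to $o_P(1)$, with
$m=\lfloor ne^{-\sqrt{\log n}}\rfloor$ and $G=\lceil\sqrt{n/m}\rceil$. If
$\kappa<1$, then along every sequence of models in $\mathcal F_n(\kappa)$,
\[
\sqrt n\,I^{1/2}(\hat\theta-\theta_0)\Rightarrow N(0,\mathrm{Id}).
\]
(b) Let $\kappa>1$ and $d=1$. There is $c>0$ such that, for all large $n$ and
every estimator $\check\theta$, which may use $\Omega$, $K$ and $T$,
\[
\sup_{\mathcal F_n(\kappa)}
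\Prob\big\{|\check\theta-\theta_0|\ge c\min(1,n^{\kappa/2-1})\big\}\ge\tfrac14.
\]
This remains true if we also require $|T|\le1$, $\lambda\le1-c$ and $I\ge c$.
\end{thm}

\begin{proof}
See Appendix~\ref{app:threshold}.
\end{proof}

Thus the rate $\sqrt n$ is lost as soon as $\kappa>1$, and uniform consistency
is lost at $\kappa\ge2$, although the information $I$ stays bounded away from
zero.

\begin{rem}
The estimator in (a) does not depend on $\alpha$, $A$ or $\kappa$. Its batches
are too large for Ryser's formula. However, the permanent of a non-negative
matrix can be approximated within a factor $1+\epsilon$ in randomised time
polynomial in the input size and $1/\epsilon$ (Jerrum et al., 2004). The
gradient of $\Bn$ is bounded by $2n\sup\|T\|$. If $\theta_0$ lies in a known
bounded set, a search over a grid of mesh $n^{-2}$ around that set, with
$\epsilon=n^{-2}$, therefore yields a valid $\hat\theta$ in polynomial time for
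fixed $d$.
\end{rem}

\section{Applications}\label{sec:appl}

\subsection{Spatial Markov chains}

The eye movement model of Barthelm\'e and Chopin has the form \eqref{eq:intro},
with an interaction that depends on the length and the angle of the saccade.
Expand these two effects in fixed, finite, bounded bases that satisfy (A3). Then
$K=1$ and $\|T\|\le B$, so (A1) and (A2) hold. Theorems~\ref{thm:main}
and~\ref{thm:batch} give efficient estimates of both effects whatever the
saliency map $s$ may be. It can be discontinuous, and it need not be modelled.

The same is true of any bounded interaction on any space, for example one built
from bounded features of graphs or images. With $b=B\|\theta_0\|$ we have
$e^{-4b}\le\rho\le e^{4b}$, and hence $\lambda\le1-e^{-4b}$. Taking $M=e^{4b}$ in
\eqref{eq:lower} gives $I-I_m=O(m^{-1}\log^{10}m)$. The constant does not depend
on $\Omega$ or $\mu$. In particular it is unaffected when $\mu$ is too
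complicated for a useful reference distribution to be found.

\subsection{Sequences of binary vectors}

Let $\Omega=\{-1,1\}^p$, $K=1$ and $T(x,y)=x^\top y$, with $\theta_0\ne0$ fixed.
Suppose that $\mu$ is uniform, although the statistician does not know this. The
coordinates are then independent chains with correlation $r=\tanh\theta_0$, and
$\lambda=|r|$. The score $S=T-pr$ lies in $\D$, so $I=p(1-r^2)$ is the full
parametric Fisher information. The mutual information is $p\iota$, where
\[
\iota=\tfrac12\{(1+r)\log(1+r)+(1-r)\log(1-r)\}.
\]
Let $p\sim c\log n$. If $c\iota<1$, then \eqref{eq:renyi} holds for some
$\kappa<1$ and a small $\alpha$. The batch estimator is then asymptotically as
accurate as maximum likelihood with $\mu$ known. If $c\iota>1$, then for a small
$\alpha$ and all $m\le n$ the quantity
$\E\min(1,m/\rho)\le n^\alpha\E\rho^{-\alpha}$ decays like a power of $n$. By
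\eqref{eq:upper}, $I_m/I\to0$. The fraction of information retained jumps from
one to zero where the mutual information crosses $\log n$.

\section{Discussion}

To estimate the interaction in \eqref{eq:model} efficiently, one does not have
to learn the normalising function. Under (A1)--(A3) the trajectory supplies its
own reference points. In the classes of Theorem~\ref{thm:threshold} this works
until consecutive states share about $\log n$ nats, and beyond that point no
method is uniformly efficient.

The results have limits. They concern first-order stationary chains with finitely
many interaction parameters. The spatial factor is eliminated rather than
estimated, so a method such as the Poisson transform is still needed when $s$ is
itself of interest. We have not treated the critical case $\kappa=1$ or found
the minimax rate for $\kappa>1$, and the logarithmic factors in
\eqref{eq:lower} have not been optimised. It would also be useful to know when
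the permanents can be replaced by matrix scaling. This amounts to maximising
over the row and column constants of the Poisson table instead of conditioning
on its margins.

\appendix

\section{Preliminary results}

We use three known facts.

\emph{Convexity lemma} (Hjort and Pollard, 1993). Suppose concave random
functions equal $u^\top\Delta_n-\frac12u^\top Iu+o_P(1)$ for each $u$, with
$\Delta_n$ tight and $I$ positive definite. Then the expansion is uniform on
compact sets, and any maximiser up to $o_P(1)$ equals $I^{-1}\Delta_n+o_P(1)$.

\emph{Dependency graphs} (Baldi and Rinott, 1989). Take $O(n)$ centred,
uniformly bounded variables with a dependency graph of bounded degree. If
$n^{-1/2}$ times their sum has variance tending to $v$, it converges in law to
$N(0,v)$.

\emph{Tensorisation} (Witsenhausen, 1975). A product of independent copies of a
pair has the same maximal correlation as one copy.

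\medskip
Under (A1), intersect $\Omega_j$ with the set where $Z_{\theta_0,\mu}$ and
$d\pi/d\mu$ lie in $[1/j,j]$. This gives increasing sets $C_j$ with
$\pi(C_j)\to1$, such that $\rho$ lies between two positive constants on each
$C_j^2$. We may assume $\pi(C_1)>0$. Let $\D_0$ consist of the functions
$\psi/\rho$, where $\psi$ is bounded, vanishes outside some $C_j^2$, and
satisfies $\int\psi(x,y)\pi(dx)=\int\psi(x,y)\pi(dy)=0$. It is a subspace of
$\D$.

\begin{lem}\label{lem:dense}
Under (A1), $\D_0$ is dense in $\D$. Under (A1)--(A3), $I$ is invertible.
\end{lem}

\begin{proof}
Let $f\in L^2(\Gamma)$ be orthogonal to $\D_0$. On $C_j^2$, $f$ is square
integrable for $\pi\otimes\pi$ and orthogonal to every bounded function with
zero marginals. Hence $f=a_j(x)+b_j(y)$ there. If we normalise by
$\int_{C_1}b_j\,d\pi=0$, these representations agree, so $f=a(x)+b(y)$ almost
everywhere.

Let $a^N$ and $b^N$ be $a$ and $b$ clipped to $[-N,N]$. Clipping is odd and
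1-Lipschitz, so $|a^N+b^N|\le|f|$. By dominated convergence $a^N+b^N\to f$ in
$L^2(\Gamma)$. Bounded additive functions are orthogonal to $\D$, and therefore
so is $f$. This proves density.

If $u^\top\Tt=0$, then $u^\top S$ is orthogonal to $\D_0$, hence additive. So is
$u^\top T$. Since $\pi$ and $\mu$ are equivalent, (A3) gives $u=0$.
\end{proof}

Fix $u$. For bounded $b$ put $g_b=u^\top S-b(y)+Pb(x)$. The kernel with
parameters $(\theta_0+u/\sqrt n,\ e^{-b/\sqrt n}\mu)$ has density
\[
\ell_n(x,y)=\exp\{g_b(x,y)/\sqrt n-c_n(x)\},\qquad
c_n(x)=\log\E[e^{g_b/\sqrt n}\mid x],
\]
with respect to $P$. Note that $\log\ell_n-u^\top T/\sqrt n$ is additive.

\begin{lem}\label{lem:lan}
Assume (A1) and (A2). For fixed $b$ and $g=g_b$,
\begin{equation}\label{eq:cn}
nc_n\to\tfrac12\E[g^2\mid x]\quad\text{in }L^1(\pi),
\end{equation}
and $\Lambda_n=\prod_{t\le n}\ell_n(y_{t-1},y_t)$ satisfies
\begin{equation}\label{eq:lan}
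\log\Lambda_n=n^{-1/2}\sum_{t=1}^ng(y_{t-1},y_t)-\tfrac12\|g\|^2+o_P(1).
\end{equation}
There is also a sequence $b=b_n$ such that $g_{b_n}\to u^\top\Tt$ in
$L^2(\Gamma)$ and both statements hold with $g=u^\top\Tt$.
\end{lem}

\begin{proof}
Taylor's formula gives $nc_n(x)=\int_0^1(1-t)\,v_{t/\sqrt n}(x)\,dt$, where
$v_h(x)$ is the variance of $g_b$ under $P(x,\cdot)$ tilted by $e^{hg_b}$. This
tilted law has density at most $e^{2h\|b\|_\infty}$ with respect to
$P_{\theta_0+hu,\mu}(x,\cdot)$. So (A2) dominates $v_h$ for small $h$, and
\eqref{eq:cn} follows. The ergodic theorem then gives \eqref{eq:lan}.

By the definition of $\D$, $u^\top(S-\Tt)$ is an $L^2$ limit of nuisance scores.
Moving slowly enough along such a sequence gives $b_n$ and preserves
\eqref{eq:cn}. The terms $g_{b_n}-g$ are martingale differences, so their
normalised sum has variance $\|g_{b_n}-g\|^2\to0$. This gives \eqref{eq:lan}.
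\end{proof}

From now on $\ell_n$, $c_n$ and $\Lambda_n$ refer to the sequence $b_n$.

\section{Proofs of the theorems}

\subsection{The shuffle likelihood is efficient (Theorem~\ref{thm:main})}
\label{app:main}

\begin{lem}\label{lem:indep}
Assume (A1). Let $g\in\D$ and $W_n=n^{-1/2}\sum_{t\le n}g(y_{t-1},y_t)$. Then
$\E[e^{\mathrm iW_n}\mid\Sn]\to e^{-\|g\|^2/2}$ in $L^1$.
\end{lem}

\begin{proof}
Since $\E W_n^2=\|g\|^2$ on $\D$, Lemma~\ref{lem:dense} lets us assume
$g=\psi/\rho$, with $\psi$ supported in $C^2$ and $\rho\ge\epsilon>0$ on $C^2$.
Let $\pi_C=\pi(\cdot\mid C)$.

\emph{Step 1: marking.} We use the splitting of Nummelin (1978). Given the whole
trajectory, mark each transition $(x,y)$ independently with probability
$\epsilon\ind_{C^2}(x,y)/\rho(x,y)$. Put
\[
V_n=\frac1{\epsilon\sqrt n}\sum_{t\le n,\ t\text{ marked}}\psi(y_{t-1},y_t),
\qquad v=\epsilon^{-1}\iint\psi^2\,d\pi\,d\pi.
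\]
Given the trajectory, $V_n-W_n$ is a sum of independent centred terms of size
$O(n^{-1/2})$. By the ergodic theorem its conditional variance tends to
$v-\|g\|^2$. Therefore
\[
\E[e^{\mathrm iV_n}\mid\text{trajectory}]
=e^{\mathrm iW_n}e^{-(v-\|g\|^2)/2}+o(1)\quad\text{in }L^1,
\]
and it suffices to prove that $\E[e^{\mathrm iV_n}\mid\Sn]\to e^{-v/2}$ in $L^1$.

\emph{Step 2: excursions.} From $x$, the probability of a marked move into $dy$
is $\epsilon\ind_C(x)\ind_C(y)\pi(dy)$. So at the marked times
$\tau_1<\tau_2<\cdots$ the chain restarts from $\pi_C$, and the excursions
$\xi_i=(y_{\tau_i},\dots,y_{\tau_{i+1}-1})$ are IID and independent of the
initial segment. Let $\xi_i^-$ and $\xi_i^+$ be the first and last states of
$\xi_i$. By the ergodic theorem, marks have frequency $p=\epsilon\pi(C)^2$, and
their origins have limiting distribution $\pi_C$. Thus both $\xi_i^-$ and
$\xi_i^+$ have law $\pi_C$.

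Choose deterministic integers $N\sim pn$ such that $E_n=\{\tau_{N+1}\le n\}$ has
probability tending to one. Let
\[
V'=\frac1{\epsilon\sqrt n}\sum_{i<N}\psi(\xi_i^+,\xi_{i+1}^-).
\]
The terms are bounded martingale differences, and the number of marks up to time
$n$ is $N+o_P(n)$. Doob's inequality gives $V_n-V'\to0$ in probability.

Let $\mathcal G$ be generated by the initial segment, the unordered collection
$\{\xi_1,\dots,\xi_N\}$, and the sequence $(\xi_i)_{i>N}$. Then
$E_n\in\mathcal G$, and $F\ind_{E_n}$ is $\mathcal G$-measurable whenever $F$ is
$\Sn$-measurable. So it suffices to prove that
$\E[e^{\mathrm iV'}\mid\mathcal G]\to e^{-v/2}$ in $L^2$.

\emph{Step 3: a second ordering.} Let $\sigma$ be an independent uniform
permutation of $\{1,\dots,N\}$. Define $V''$ like $V'$, with $\xi_{\sigma(i)}$ in
place of $\xi_i$. Given $\mathcal G$, the variables $V'$ and $V''$ are IID, so
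\[
\E\big|\E[e^{\mathrm iV'}\mid\mathcal G]\big|^2=\E e^{\mathrm i(V'-V'')}.
\]
Now condition on $\sigma$ instead. Each term of $V'-V''$ depends on two
excursions, and has mean zero given either one of them. Two terms are therefore
uncorrelated unless they involve the same two excursions. The expected number of
$i$ with $|\sigma(i+1)-\sigma(i)|=1$ is at most 2. Hence $\Var V'\to v$, and
$\Var(V'-V''\mid\sigma)\to2v$ in probability.

Each excursion appears in at most four terms. The central limit theorem for
dependency graphs gives $\E e^{\mathrm iV'}\to e^{-v/2}$ and
$\E e^{\mathrm i(V'-V'')}\to e^{-v}$. These two limits prove the required
convergence in $L^2$.
\end{proof}

We now prove the theorem. Take $g=u^\top\Tt$, so that $W_n=u^\top\Delta_n$. By
the martingale central limit theorem, $W_n\Rightarrow W\sim N(0,\|g\|^2)$. Apply
Lemma~\ref{lem:indep} to all multiples of $g$ and use Fourier inversion. This
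gives $\E[f(W_n)\mid\Sn]\to\E f(W)$ in $L^1$ for every smooth $f$ with compact
support.

By \eqref{eq:lan}, $\Lambda_n\Rightarrow e^{W-\|g\|^2/2}$. Both sides have mean
one, so $(\Lambda_n)$ is uniformly integrable. Taking for $f$ a smooth truncation
of $w\mapsto e^{w-\|g\|^2/2}$ makes $\limsup\E|\Lambda_n-f(W_n)|$ as small as we
wish. Hence $\E[\Lambda_n\mid\Sn]\to1$ in $L^1$.

The sum of an additive function along the trajectory is $\Sn$-measurable. So by
Proposition~\ref{prop:cancel},
\[
\Cn(\theta_0+u/\sqrt n)-\Cn(\theta_0)=\log\Lambda_n-\log\E[\Lambda_n\mid\Sn],
\]
and \eqref{eq:laq} follows from \eqref{eq:lan}. The convexity lemma gives the
expansion of $\hat\theta$ and the $\chi^2$ limit. Finally $\E[\Tt g_b]=Iu$ for
every bounded $b$, so $\hat\theta$ is regular by Le Cam's third lemma. \qed

\subsection{The batch likelihood is efficient (Theorem~\ref{thm:batch} and
Corollary~\ref{cor:iid})}\label{app:batch}

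For $g\in\D$ and a batch of $k$ independent pairs, let
\[
J_k(g)=\E\Big(\E\Big[\sum_{i\le k}g(x_i,y_i)\ \Big|\ \U\Big]\Big)^2.
\]

\begin{lem}\label{lem:J}
Under (A1), $J_k(g)/k\to0$ for every $g\in\D$.
\end{lem}

\begin{proof}
The map $g\mapsto(J_k(g)/k)^{1/2}$ is a seminorm bounded by $\|g\|$. So we may
take $g=\psi/\rho\in\D_0$. Mark the pairs as in Lemma~\ref{lem:indep}, and let
$V$ be the sum of $\psi/\epsilon$ over the marked pairs. Then
$\E[V\mid\U]=\E[\sum_ig(x_i,y_i)\mid\U]$.

Given which $N$ pairs are marked, these pairs are IID with law
$\pi_C\otimes\pi_C$. Condition further on the unmarked pairs, and on the
unordered marked origins and destinations. This $\sigma$-field contains $\U$.
For $N\ge1$ the conditional mean of $V$ is
$(\epsilon N)^{-1}\sum_{i,j}\psi(x_i,y_j)$, summed over marked indices. Its $N^2$
terms are orthogonal, so $J_k(g)\le\|\psi\|_\infty^2/\epsilon^2$.
\end{proof}

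By the Markov property, the $m$ pieces are within $m\beta(G)\to0$ in total
variation of independent stationary chains. We may therefore treat them as
independent when proving $o_P(1)$ statements about them. Let $\U_j$ be the
$\sigma$-field $\U$ of step $j$, and put
$R_j=\E[\prod_i\ell_n(z_{i,j-1},z_{i,j})\mid\U_j]$. As before, additive terms
cancel, and
\begin{equation}\label{eq:Bdec}
\Bn(\theta_0+u/\sqrt n)-\Bn(\theta_0)
=\sum_{i,j}\log\ell_n(z_{i,j-1},z_{i,j})-\log\prod_jR_j.
\end{equation}
Only $o(n)$ transitions are omitted. Under the true law, by the martingale
property and \eqref{eq:cn}, they contribute $o_P(1)$ to $\log\Lambda_n$. So the
first sum is $u^\top\Delta_n-\frac12u^\top Iu+o_P(1)$. It remains to prove that
$\prod_jR_j\to1$ in probability for independent pieces.

Let $\phi(r)=r-1-\log r$. For a batch of $k$ pairs, let
$R=\E[\prod_{i\le k}\ell_n(x_i,y_i)\mid\U]$ and $D_k=\E\phi(R)=-\E\log R$. This
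is the Kullback--Leibler divergence between the laws of the two unordered samples
under $\Gamma^{\otimes k}$ and under $(\ell_n\Gamma)^{\otimes k}$. Splitting a
batch into smaller batches can only increase the divergence, so
\[
D_m\le(m/k)D_k+kD_1.
\]
By symmetry, $R_j$ does not change if we also condition on the order of the
origins. Hence it has mean one given the earlier steps, and $\E\prod_jR_j=1$.
It follows that
\begin{equation}\label{eq:KL}
\E\phi\Big(\prod_jR_j\Big)=LD_m\le\frac{nD_k}k+\frac km\,nD_1.
\end{equation}

Fix $k$, and write $g=u^\top\Tt$, $X=\sum_{i\le k}g(x_i,y_i)$ and
$Q=\prod_{i\le k}\ell_n(x_i,y_i)$. By Lemma~\ref{lem:lan},
$\sqrt n(Q-1)\to X$ in probability, and $n\E\phi(Q)=nk\,\E c_n\to\E X^2/2$. By
Scheff\'e's lemma, $n\phi(Q)\to X^2/2$ in $L^1$. Jensen's inequality gives
$0\le\phi(R)\le\E[\phi(Q)\mid\U]$, so $n\phi(R)$ is uniformly integrable.

Conditional expectation given $\U$ is a weighted average over $k!$
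rearrangements. Each rearranged batch has a law equivalent to
$\Gamma^{\otimes k}$, because $\rho>0$. This operation therefore preserves
convergence in probability, and $\sqrt n(R-1)\to\E[X\mid\U]$. We conclude that
$nD_k\to J_k(g)/2$.

The upper limit of \eqref{eq:KL} is thus at most $J_k(g)/(2k)$ for every $k$. By
Lemma~\ref{lem:J} it is zero, so $\prod_jR_j\to1$ in probability. This proves
\eqref{eq:laq} for $\Bn$, and the rest follows as in Appendix~\ref{app:main}.

For Corollary~\ref{cor:iid}, take $L=1$ and $m=n$. Lemmas~\ref{lem:dense}
and~\ref{lem:J} do not use the equality of the two marginals of $\Gamma$, and
Lemma~\ref{lem:lan} holds for IID pairs with the same proof. The first sum in
\eqref{eq:Bdec} is then $\log\Lambda_n$, and \eqref{eq:KL} applies unchanged.
\qed

\subsection{Information in a finite batch (Theorem~\ref{thm:finite})}
\label{app:finite}

\emph{Step 1: the efficient score.} Let $h_1=\E[S\mid y]$,
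$h_2=-\E[h_1\mid x]$, $h_3=-\E[h_2\mid y]$, and so on. Then
\begin{equation}\label{eq:h}
|S|\le2B,\qquad|h_j|\le2B,\qquad\|h_j\|\le B\lambda^{j-1},\qquad
\Tt=S-\sum_{j\ge1}h_j.
\end{equation}
The last identity holds because its right side lies in $\D$ and differs from $S$
by a sum of square-integrable functions of $x$ and of $y$. In particular $T-\Tt$
is additive.

Put $F=\E[\sum_{i\le m}\Tt(x_i,y_i)\mid\U]$ and $a=(\E F^2/m)^{1/2}$. Then
$I-I_m=a^2$. Let $F=\sum_{H\subset\{1,\dots,m\}}F_H$ be the Hoeffding
decomposition of $F$ over the $m$ independent pairs. We have $F_\emptyset=0$ and
$F_{\{i\}}=f(x_i,y_i)$ for some $f$. By symmetry, orthogonality and the identity
$\E F^2=\E[F\sum_i\Tt(x_i,y_i)]$,
\begin{equation}\label{eq:hoeff}
\langle f,\Tt\rangle=a^2,\qquad\|F_H\|^2\le ma^2\Big/\binom m{|H|}.
\end{equation}
In particular $\|f\|\le a$.

Let $\delta=\Prob(\rho>M)$ and $q=k\sqrt{2M/m}$. If $q>1/2$, then
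\eqref{eq:lower} follows from $I\le B^2$. So assume $q\le1/2$, which implies
$M\le m$ and $k\le m$.

\emph{Step 2: paths and a loop.} Let $w=\rho\,\ind\{\rho\le M\}$. Consider a path
with $r$ edges, whose vertices are alternately origins and destinations. Let
$w_r$ be the product of $w$ over its edges, integrated against $\pi$ over the
inner vertices. The marginal integrals of $w$ are at most one, so $w_r\le M$.

For $r\ge2$, bound the inner edges by $\rho$. The result is an inner product
between the two end factors, through $r-2$ applications of $P$ or its adjoint.
Each end factor has integral at most one and squared norm at most $M$. Hence
$w_r\le1+M\lambda^{r-2}$. With $l=2+\lceil2\gamma^{-1}\log m\rceil$, we obtain
\begin{equation}\label{eq:arms}
w_r\le M\quad(r\ge1),\qquad w_r\le1+1/m\quad(r\ge l).
\end{equation}

Let $\nu$ be the measure on $k$ pairs with density
$\prod_{i=1}^kw(x_i,y_i)w(x_i,y_{i+1})$ with respect to $\pi^{\otimes2k}$,
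indices being taken modulo $k$. It describes a loop with $2k$ edges, and it has a
bounded density with respect to $\Gamma^{\otimes k}$. If $W$ is the operator with
kernel $w$, the mass of $\nu$ is
\[
\tr(WW^*)^k\ge\langle1,W1\rangle_\pi^{2k}=(1-\delta)^{2k}\ge1-2k\delta.
\]
By \eqref{eq:arms} this mass is at most 2.

Define $\Phi=\sum_{i\le k}\{T(x_i,y_i)-T(x_i,y_{i+1})\}$, so that
$|\Phi|\le2kB$. The reflection $x_i\mapsto x_{-i}$, $y_i\mapsto y_{1-i}$
preserves $\nu$ and changes the sign of $\Phi$. It also preserves the conditional
mean of $F$ given the first $k$ pairs, which depends only on their unordered
origins and destinations. This gives the key identity
\begin{equation}\label{eq:key}
\sum_{\emptyset\ne H\subset\{1,\dots,k\}}\int\Phi F_H\,d\nu=0.
\end{equation}
We show that the singletons contribute about $ka^2$ and that the other terms are
small.

\emph{Step 3: singletons.} By cyclic symmetry they contribute
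$k\int\Phi f(e_1)\,d\nu$, where $e_1=(x_1,y_1)$. Additive functions cancel in
$\Phi$, so we may replace $T$ by $\Tt$ there.

For an edge $e$ of the loop, take a shortest arc whose end edges are $e_1$ and
$e$. It has at most $k+1$ edges, so its complement has at least $k-1\ge l$. Let
$\mathbb Q$ be the probability law on this arc whose density is the product of
$\rho$ over the edges. By \eqref{eq:arms}, the marginal of $\nu$ on the arc has a
density $D\in[0,1+1/m]$ with respect to $\mathbb Q$, and
$\E_{\mathbb Q}D\ge1-2k\delta$. Thus
\[
\E_{\mathbb Q}(D-1)^2\le\E_{\mathbb Q}|D-1|\le2/m+2k\delta=:\eta^2.
\]
In \eqref{eq:h}, use the uniform bound for $S,h_1,\dots,h_l$ and the $L^2$ bound
for the other terms. Since $l+1\le k$, $\gamma^{-1}\le k$ and
$\lambda^l\le m^{-2}\le\eta$,
\[
\|\Tt(e)(D-1)\|_{L^2(\mathbb Q)}\le2B(l+1)\eta+B\lambda^l/\gamma\le3Bk\eta.
\]
Now $\E_{\mathbb Q}[f(e_1)\Tt(e)]$ equals $a^2$ if $e=e_1$. Otherwise it is zero,
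as we see by integrating out the last vertex of the arc and using $\Tt\in\D$.
Summing over the $2k$ edges gives
\begin{equation}\label{eq:single}
\Big|\int\Phi f(e_1)\,d\nu-a^2\Big|\le6Bk^2\eta\,a.
\end{equation}

\emph{Step 4: larger sets.} Let $|H|=j\ge2$, and let $U_H$ be the density, with
respect to $\Gamma^{\otimes j}$, of the marginal of $\nu$ on the pairs in $H$.
Removing these $j$ edges leaves $j$ paths, of lengths $r_1,\dots,r_j$ with sum at
least $k$, and $U_H\le\prod_iw_{r_i}$.

If $j\le k/l$, one path has length at least $l$, so $U_H\le2M^{j-1}$. Otherwise
$j>\log_2m$, so $U_H\le M^j\le2^jM^{j-1}$. Since $\E U_H\le2$, in both cases
$\E U_H^2\le2^{j+1}M^{j-1}$. Also
$\binom kj\binom mj^{-1/2}\le k^jm^{-j/2}$. By \eqref{eq:hoeff} and the
Cauchy--Schwarz inequality,
\[
\sum_{|H|=j}\Big|\int\Phi F_H\,d\nu\Big|
\le2kB\,(2^{j+1}M^{j-1})^{1/2}\,a\sqrt m\;k^jm^{-j/2}=4Bk^2a\,q^{j-1}.
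\]
The sum over $j\ge2$ is at most $8Bk^2aq$. With \eqref{eq:key} and
\eqref{eq:single}, this yields $a\le6Bk^2\eta+8Bkq$. Hence
\[
a^2\le144B^2k^4(1/m+k\delta)+256B^2k^4M/m,
\]
which implies \eqref{eq:lower}.

\emph{Step 5: proof of \eqref{eq:upper}.} Let $g=T\,\ind\{\rho>m\}$. Let
$g^\circ$ be $g$ minus its projection on the additive functions in
$L^2(\pi\otimes\pi)$. The sums $\sum_{i,j}g^\circ(x_i,y_j)$ and
$\sum_i(g-g^\circ)(x_i,y_i)$ are $\U$-measurable. So, up to a $\U$-measurable
term, $\sum_iT(x_i,y_i)$ equals
\[
\sum_i(T-g)(x_i,y_i)-\sum_{i\ne j}g^\circ(x_i,y_j).
\]
The first sum has variance at most $mB^2\Prob(\rho\le m)$. In the second, terms
with different index sets $\{i,j\}$ are orthogonal. Its variance is therefore at
most $2m^2\iint g^2\,d\pi\,d\pi\le2m^2B^2\E[\rho^{-1}\ind\{\rho>m\}]$. Since
$mI_m$ is at most twice the sum of these two variances, \eqref{eq:upper} follows.
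\qed

\subsection{The threshold (Theorem~\ref{thm:threshold})}\label{app:threshold}

\emph{Part (a).} After a linear change of parameter we may assume
$I=\mathrm{Id}$. Then $B=\sup\|T\|$ and $\gamma^{-1}=(1-\lambda)^{-1}$ are still
bounded by powers of $\log n$. Both $L$ and $G$ exceed every such power, and
$mL/n\to1$.

By \eqref{eq:renyi}, $\Prob(\rho>M)\le(n^\kappa/M)^\alpha$. Splitting
$\rho(x,\cdot)$ at the level $M$ gives
$\beta(G)\le\Prob(\rho>M)+\lambda^{G-1}\sqrt M$. With $M=n^{\kappa+2/\alpha}$
this shows $m\beta(G)\to0$, so we may treat the pieces as independent. With
$M=n^{(1+\kappa)/2}$, Theorem~\ref{thm:finite} shows $I_m\to\mathrm{Id}$.

Let $\Delta_n'=n^{-1/2}\sum_{i,j}\Tt(z_{i,j-1},z_{i,j})$. By \eqref{eq:h} and the
inequality $\|h\|_4^2\le\|h\|_\infty\|h\|_2$, we have
$\|\Tt\|_4=O(B/\gamma)$. By Burkholder's inequality, the sum over one piece has
fourth moment $O(L^2B^4/\gamma^4)$. Lyapunov's theorem, applied to the $m$
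independent pieces, gives $\Delta_n'\Rightarrow N(0,\mathrm{Id})$.

Fix $u$. Let $X_j$ be $n^{-1/2}\sum_iu^\top T(z_{i,j-1},z_{i,j})$ minus its
conditional mean given $\U_j$, and let
$Y_j=\E[e^{X_j}-1-X_j\mid\U_j]\ge0$. Then
\[
\Bn(\theta_0+u/\sqrt n)-\Bn(\theta_0)=\sum_jX_j-\sum_j\log(1+Y_j).
\]
The variable $X_j$ does not change if $T$ is replaced by $\Tt$ or by $S$. Using
$\Tt$, we see that $u^\top\Delta_n'-\sum_jX_j$ is a sum of martingale
differences, with variance at most $u^\top(I-I_m)u\to0$.

Using $S$, Hoeffding's and Jensen's inequalities show that $X_j$ is sub-Gaussian
with scale $O(v)$, where $v=B/\sqrt L\to0$. Hence
$\E Y_j=\frac12\E X_j^2+O(v^3)$ and $\E Y_j^2=O(v^4)$. Moreover
$\sum_j\E X_j^2=(mL/n)\,u^\top I_mu\to\|u\|^2$. By tensorisation, the correlation
of $Y_j$ and $Y_{j+r}$ is at most $\lambda^{r-1}$, so
$\Var(\sum_jY_j)=O(Lv^4/\gamma)$. Both $Lv^3$ and $Lv^4/\gamma$ tend to zero, and
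$|\log(1+Y_j)-Y_j|\le Y_j^2$. Therefore $\sum_j\log(1+Y_j)\to\|u\|^2/2$ in
probability. The convexity lemma completes the proof of (a).

\medskip
\emph{Part (b).} Let $\Omega$ consist of a state $o$, and of states $(j,+)$,
$(j,-)$ and $j$ for $j=1,\dots,N$. Let $K=1$ on the transitions
\[
o\to o,\quad o\to(j,\pm),\quad(j,\pm)\to o,\quad(j,\pm)\to j,\quad j\to o,
\]
and $K=0$ elsewhere. Let $T=\pm1$ on $(j,\pm)\to j$, and $T=0$ elsewhere. For
signs $\omega_j$ and $(a,\theta)\in[\frac12,\frac32]^2$, set
\[
\mu(o)=1,\qquad\mu(j,\pm)=1/(2N),\qquad\mu(j)=e^{a\omega_j}.
\]
From $(j,\pm)$ the chain moves to $j$ with probability
$\expit(a\omega_j\pm\theta)$, where $\expit(t)=1/(1+e^{-t})$. Below, $c_i$ and
$C_i$ are absolute positive constants.

We first check that these models belong to the class. Every state leads to $o$
with probability at least $c_1$. The reversible kernel $PP^*$ then satisfies a
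Doeblin condition with the same constant, so $\lambda^2\le1-c_1$. Every state has
stationary probability at least $c_2/N$, so $\rho\le N/c_2$. Taking
$N=\lfloor c_2n^\kappa\rfloor$ ensures \eqref{eq:renyi}. For each $j$, the four
transitions from $(j,\pm)$ to $\{o,j\}$ have probability at least $c_3/N$ each.
The alternating sum of $T$ over them is 2. The same is true of $\Tt$, because
$T-\Tt$ is additive. So $|\Tt|\ge1/2$ on one of them, and $I\ge c_3/4$.

Now draw the signs independently and uniformly. Averaged over $\omega_j$, a visit
to $(j,+)$ leads to $j$ with probability
\[
\bar p(a,\theta)=\tfrac12\{\expit(\theta+a)+\expit(\theta-a)\},
\]
and a visit to $(j,-)$ leads to $j$ with probability $1-\bar p(a,\theta)$. Since
$\partial_a\bar p(1,1)\ne0$, there is a smooth curve $a(\theta)$ through $(1,1)$
along which $\bar p$ is constant. We compare the two mixtures given by the points
of this curve at $\theta=1$ and at $\theta=1+h$, for small $h$.

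A trajectory of $2n$ steps from $o$ can be generated from fair coins and $2n$
trials. Each trial picks a state $(j,\pm)$ uniformly and records whether it leads
to $j$. Condition on the states picked, and let $n_j$ be the number of trials with
index $j$. Different indices are independent under each mixture. If $n_j\le1$,
the two mixtures agree on index $j$. Otherwise, revealing $\omega_j$ bounds their
Kullback--Leibler divergence on that index by $C_1n_jh^2$. The total divergence
is thus at most
\[
C_1h^2\,\E\sum_jn_j(n_j-1)\le4C_1h^2n^2/N.
\]
Take $h=c_4\min(1,\sqrt N/n)$ with $c_4$ small. By Pinsker's inequality the two
mixtures are within $1/4$ in total variation. The last $n$ transitions are within
$(1-c_1)^n$ of a stationary trajectory. So for large $n$, any test between the
two stationary mixtures has error probabilities that sum to at least $1/2$. Any
estimator therefore errs by at least $h/2$, with probability at least $1/4$,
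under one of the models. \qed

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bai, Z. and Hsing, T. (2005). The broken sample problem. \emph{Probab. Theory
Related Fields} 131.

Baldi, P. and Rinott, Y. (1989). On normal approximations of distributions in
terms of dependency graphs. \emph{Ann. Probab.} 17.

Barthelm\'e, S. and Chopin, N. (2015). The Poisson transform for unnormalised
statistical models. \emph{Stat. Comput.} 25. arXiv:1406.2839.

Bickel, P., Ritov, Y. and Wellner, J. (1991). Efficient estimation of linear
functionals of a probability measure $P$ with known marginal distributions.
\emph{Ann. Statist.} 19.

Chen, H. Y. (2007). A semiparametric odds ratio model for measuring association.
\emph{Biometrics} 63.

Chen, H. Y., Rader, D. and Li, M. (2015). Likelihood inferences on semiparametric
odds ratio model. \emph{J. Amer. Statist. Assoc.} 110.

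Dai, O., Cullina, D. and Kiyavash, N. (2019). Database alignment with Gaussian
features. \emph{AISTATS}.

Gutmann, M. and Hyv\"arinen, A. (2012). Noise-contrastive estimation of
unnormalized statistical models, with applications to natural image statistics.
\emph{J. Mach. Learn. Res.} 13.

Harchaoui, Z., Liu, L. and Pal, S. (2024). Asymptotics of discrete Schr\"odinger
bridges via chaos decomposition. \emph{Bernoulli} 30.

Hjort, N. and Pollard, D. (1993). Asymptotics for minimisers of convex processes.
Technical report, arXiv:1107.3806.

Jerrum, M., Sinclair, A. and Vigoda, E. (2004). A polynomial-time approximation
algorithm for the permanent of a matrix with nonnegative entries.
\emph{J. ACM} 51.

Kalbfleisch, J. D. (1978). Likelihood methods and nonparametric tests.
\emph{J. Amer. Statist. Assoc.} 73.

Liang, K.-Y. and Qin, J. (2000). Regression analysis under non-standard
situations: a pairwise pseudolikelihood approach. \emph{J. R. Stat. Soc. B} 62.

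Ma, Z. and Collins, M. (2018). Noise contrastive estimation and negative sampling
for conditional models: consistency and statistical efficiency. \emph{EMNLP}.

McAllester, D. and Stratos, K. (2020). Formal limitations on the measurement of
mutual information. \emph{AISTATS}.

McFadden, D. (1978). Modelling the choice of residential location. In
\emph{Spatial Interaction Theory and Planning Models}. North-Holland.

Nummelin, E. (1978). A splitting technique for Harris recurrent Markov chains.
\emph{Z. Wahrsch. Verw. Gebiete} 43.

Rigollet, P. and Stromme, A. (2025). On the sample complexity of entropic optimal
transport. \emph{Ann. Statist.} 53.

Robins, J. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate
(CODA) asymptotic theory for semi-parametric models. \emph{Stat. Med.} 16.

Sei, T. and Yano, K. (2024). Minimum information dependence modeling.
\emph{Bernoulli} 30.

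Sukeda, I. and Sei, T. (2026). Minimum information Markov model. Preprint.

Uehara, M., Kanamori, T., Takenouchi, T. and Matsuda, T. (2020). A unified
statistically efficient estimation framework for unnormalized models.
\emph{AISTATS}.

Witsenhausen, H. (1975). On sequences of pairs of dependent random variables.
\emph{SIAM J. Appl. Math.} 28.
\par}

\end{document}
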